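# Mesh dependence of Fletcher's exact penalty function on a Poisson–Boltzmann control problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** Estrin, Friedlander, Orban, and Saunders give a sharp threshold for local convexity of Fletcher's smooth penalty function at a solution, and propose the function for PDE-constrained optimization. We determine how far that result can be made global on their own Poisson–Boltzmann test problem, discretized by mass-lumped linear elements on a sufficiently fine uniform mesh of width $h$. With the penalty parameter $\sigma$ normalized in $L^2$, the local threshold stays bounded, but the threshold for global exactness has order exactly $h^{-2}$. Suppose further that $\sigma$ exceeds a fixed constant that makes the penalty function coercive. If $\sigma=o(h^{-2})$, the constraint disappears in the limit: global minimizers converge to the unconstrained minimizer of the objective. Infeasible local minimizers exist however large $\sigma$ is, and there are exponentially many once $\sigma\ge h^{-7/2}$. Measuring the state in $H^1$ reduces the order of the global threshold to exactly $\log(1/h)$, and measuring it in $H^2$ makes that threshold bounded.

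## 1. Introduction

We study the penalty function of Fletcher (1970) for discretizations of the control problem

$$
\begin{aligned}
\underset{u\in H^1_0(\Omega),\ z\in L^2(\Omega)}{\text{minimize}}\quad & J(u,z):=\tfrac12\int_\Omega (u-u_d)^2+\tfrac12\alpha\int_\Omega z^2\\
\text{subject to}\quad & -\Delta u+\sinh u=z+b\quad\text{in }\Omega=(-1,1)^2 .
\end{aligned}
\tag{PB}
$$

The penalty function $\phi_\sigma$ is the Lagrangian evaluated at a least-squares multiplier estimate that depends on a parameter $\sigma$. Estrin et al. (2020, §3.2) identify the least $\sigma^*\ge0$ for which $\nabla^2\phi_\sigma$ is positive semidefinite at a solution. They single out PDE-constrained problems as a promising application, with (PB) as one of their tests (§9.3). They also note that $\sigma^*$ is a local quantity, and report that infeasible stationary points seldom arise in their computations.

If a global version of their theorem holds anywhere, (PB) is a likely place. The discrete objective is a strictly convex quadratic, the state equation is monotone, and the constraint Jacobian has full rank at every point. We show that the global behavior is nevertheless very different from the local behavior.

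Our results concern mass-lumped linear elements on a uniform mesh of sufficiently small width $h$. We assume that the data are bounded and almost everywhere continuous, and that $u_d$ is not the state of the control $z=0$. The penalty function depends on an inner product for the state, and Theorem 5 gives the following thresholds.

| Inner product for the state | Local threshold | Threshold for global exactness |
|---|---|---|
| $L^2$ (the function of Estrin et al., with $\sigma$ rescaled) | $O(1)$ | $\Theta(h^{-2})$ |
| $H^1$ | $O(1)$ | $\Theta(\log(1/h))$ |
| $H^2$ | $O(1)$ | $O(1)$ |

Now let $\sigma\ge\max\{1,\alpha\}$, which makes $\phi_\sigma$ nonnegative and coercive. In the first two cases, if $\sigma$ grows more slowly than the global threshold, the global minimizers of $\phi_\sigma$ converge to $(u_d,0)$, as though there were no PDE (Theorem 6). In the $L^2$ case, the two obvious remedies have the following limitations.

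- Raising $\sigma$ never removes the infeasible local minimizers. For $\sigma\ge h^{-7/2}$ there are at least $3^{(m+1)/2}-1$ of them, where $m$ is the number of constraints (Theorem 9).
- Even with a quadratic penalty on the $L^2$ residual added, global exactness forces the Hessian at a solution to have condition number at least $h^{-2+o(1)}$ (Corollary 7).

The cause is that $\phi_\sigma$ measures infeasibility by the length of a Newton step. Where $|u|$ is large, the Newton step for $\sinh$ has length close to one, however large the residual. A spike at a single node therefore switches off the equation there for a price of about $\sigma h^2$. The work lies in arranging spikes so that they act as arbitrary small point sources without requiring a large control at the surrounding nodes.

### 1.1. Related work on exactness and mesh dependence

For a fixed problem, Fletcher's function with a quadratic term is exact on compact sets under regularity assumptions; see Bertsekas (1982, Proposition 4.22) and Estrin et al. (2020, §3.3). Goyens et al. (2024) give explicit thresholds in a compact neighborhood of the feasible set, and Xiao et al. (2024) give thresholds near the feasible set for a related function. Estrin et al. (2020, Appendix A.1) exhibit a spurious local minimizer for a cubic equation in one variable. These results do not follow a family of discretizations.

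Dolgopolik (2022, 2023) proves global exactness of primal-dual augmented Lagrangians in Hilbert spaces. Those functions penalize the norm of the residual, and the theory assumes twice differentiable data. Mesh independence is classical for Newton's method (Allgower et al., 1986), and is known for quadratic penalization of control bounds (Grossmann and Winkler, 2012). It is also well known that nonlinear control problems are sensitive to the choice of norm (Tröltzsch, 2010). We know of no earlier determination of how the global threshold of $\phi_\sigma$ depends on the mesh, nor of an example in which the constraint is lost in the limit.

Our proofs borrow the $L^1$ estimate of Brezis and Strauss (1973), the use of Jensen's inequality for exponentials of potentials from Brezis and Merle (1991), and the logarithmic cutoff of Moser (1971). That very small sets can change the limit of an elliptic equation is familiar from Cioranescu and Murat (1982).

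### 1.2. Outline

Section 2 sets up the discrete problem. Section 3 derives the threshold results from an approximation property, which is proved in section 4. Section 5 treats local minimizers. Sections 6 and 7 contain practical consequences and open questions, and two auxiliary proofs are in Appendix A.

## 2. The penalty function for the discretized problem

Let $h=1/N$ for an integer $N\ge2$, and let $\Omega_h=\Omega\cap h\mathbb Z^2$, which has $m=(2N-1)^2$ nodes. Grid functions vanish outside $\Omega_h$. Define

$$
(Kv)(\xi):=h^{-2}\sum_{|\eta-\xi|=h}\big(v(\xi)-v(\eta)\big),\qquad
\langle v,w\rangle:=h^2\sum_{\xi\in\Omega_h}v(\xi)w(\xi),\qquad \|v\|^2:=\langle v,v\rangle .
$$

Linear elements on the uniform right-triangle mesh, with vertex quadrature, turn (PB) into

$$
\begin{aligned}
\underset{x=(u,z)\in\mathbb R^{2m}}{\text{minimize}}\quad & f(x):=\tfrac12\|u-u_d\|^2+\tfrac12\alpha\|z\|^2\\
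\text{subject to}\quad & c(x):=Ku+\sinh u-z-b=0 .
\end{aligned}
\tag{NP}
$$

We have omitted the terms at boundary nodes, which decouple. Scalar functions act nodewise, and grid functions also stand for diagonal matrices. Put $g=\nabla f$ and $A=\nabla c$, so that $A^T=[\,K+\cosh u\quad -I\,]$ always has full rank.

Throughout, the data satisfy the following conditions.

- **(A1)** $\alpha>0$, and $u_d$ and $b$ are bounded and continuous almost everywhere.
- **(A2)** The pair $(u_d,0)$ is not feasible for (PB).

In the test of Estrin et al., $b$ is smooth and $u_d$ jumps from 5 to 10 across the boundary of a square. Both conditions hold, the second because $u_d\notin H^1_0(\Omega)$.

For $s\in\{0,1,2\}$ let $W=h^2\operatorname{diag}(K^s,I)$, a discrete $H^s\times L^2$ inner product. The penalty function is

$$
\phi_\sigma(x):=f(x)-c(x)^Ty_\sigma(x),\qquad
y_\sigma(x):=\operatorname*{argmin}_y\ \tfrac12\|Ay-g\|_{W^{-1}}^2+\sigma c(x)^Ty ,
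\tag{2.1}
$$

where $\|r\|_{W^{-1}}^2=r^TW^{-1}r$. In the variables $W^{1/2}x$ this is exactly the function of Estrin et al. For $s=0$ it is also their function in the nodal variables, with penalty parameter $h^2\sigma$.

Let $f_h^*$ be the optimal value of (NP). By a *solution* we mean a global minimizer of (NP). At a solution with Lagrangian Hessian $H_L$, the local threshold is

$$
\sigma_h^*:=\tfrac12\max\big\{0,\ \lambda_{\max}(PW^{-1/2}H_LW^{-1/2}P)\big\},
$$

where $P$ is the orthogonal projector onto $\operatorname{range}(W^{-1/2}A)$. The global threshold is

$$
\sigma_h^{\rm g}:=\inf\{\sigma\ge0:\ \phi_\sigma(x)\ge f_h^*\text{ for all }x\}.
$$

By (3.2) below, $\phi_\sigma$ equals $f$ at feasible points and increases strictly with $\sigma$ elsewhere. Thus, for $\sigma>\sigma_h^{\rm g}$, the global minimizers of $\phi_\sigma$ are precisely the solutions. For $\sigma<\sigma_h^{\rm g}$, no feasible point is a global minimizer.

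### 2.1. Notation

Write

$$
\ell:=\log(1/h),\qquad \gamma_0:=h^{-2},\quad \gamma_1:=\ell,\quad \gamma_2:=1,\qquad \sigma_0:=\max\{1,\alpha\},\qquad |p|_s^2:=\langle K^sp,p\rangle .
$$

Because $K\succeq2I$, we have $\|p\|\le|p|_s$. The letter $C$ denotes positive constants that are independent of $h$ and $\sigma$.

We identify a grid function with the function that is constant on the square of side $h$ around each node. This gives meaning to $\|v\|_{L^1}$, $\|v\|_\infty$, and convergence in $L^2$. By (A1), the nodal values of $u_d$ and $b$ converge in $L^2$, so $x_h\to\bar x$ in $L^2$ implies $f(x_h)\to J(\bar x)$. The quantity $|v|_1$ is the Dirichlet norm of the piecewise linear interpolant. A sequence with $h\to0$ and $|v|_1$ bounded therefore has a subsequence that converges in $L^2$ to an element of $H^1_0(\Omega)$.

### 2.2. Estimates on the grid

We use the potential kernel $a:\mathbb Z^2\to\mathbb R$ of simple random walk. It has the symmetries of the lattice. Its average over the four neighbors of $k$ equals $a(k)$ for $k\ne0$ and equals $1$ for $k=0$. For some constant $a_0$,

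$$
\begin{gathered}
a(0)=0,\qquad a(1,0)=1,\qquad a(1,1)=4/\pi,\qquad a(2,0)=4-8/\pi,\\
a(k)=\tfrac2\pi\log|k|+a_0+O(|k|^{-2});
\end{gathered}
\tag{2.2}
$$

see Spitzer (1976, §15) and Lawler and Limic (2010, Theorem 4.4.4).

Let $\delta_\eta$ equal $h^{-2}$ at the node $\eta$ and zero elsewhere. On the full lattice $h\mathbb Z^2$, the function $\Gamma(\xi):=\ell/(2\pi)+(a_0-a(\xi/h))/4$ satisfies

$$
K\Gamma=\delta_0,\qquad \Gamma(0)=\tfrac{\ell}{2\pi}+O(1),\qquad
\Gamma(\xi)=\tfrac1{2\pi}\log\tfrac1{|\xi|}+O(h^2/|\xi|^2)\quad(\xi\ne0).
\tag{2.3}
$$

The following standard consequences are proved in Appendix A.1.

**Lemma 1.** *If $D\ge0$ is diagonal and $(K+D)w=r$ on $\Omega_h$, then*

$$
\|w\|_\infty\le C\|r\|,\qquad \|w\|\le C\|r\|_{L^1},\qquad \|w\|_\infty\le C\ell\,\|r\|_{L^1},
$$

*with $C$ independent of $D$. Moreover, $\|p\|_\infty^2\le C\gamma_s|p|_s^2$ for $s=0,1,2$.*

## 3. Properties of the penalty function

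### 3.1. A change of variables

Let $d=(p,q):=W^{-1}A(A^TW^{-1}A)^{-1}c$ be the solution of $A^Td=c$ of least $W$-norm, and put $(v,\zeta):=x-d$. With $\kappa(p):=(1-p)e^p$, define

$$
\begin{aligned}
S(v,p)&:=\sinh(v+p)-p\cosh(v+p)=\tfrac12\big[\kappa(p)e^v-\kappa(-p)e^{-v}\big],\\
F(v,p)&:=\tfrac12\|v-u_d\|^2+\tfrac12\alpha\|Kv+S(v,p)-b\|^2 .
\end{aligned}
$$

**Lemma 2.** *The map $x\mapsto(v,p)$ is a homeomorphism of $\mathbb R^{2m}$, and $x$ is feasible if and only if $p=0$. We have*

$$
\zeta=Kv+S(v,p)-b,\qquad (K+\cosh u)\,q=-K^sp,
\tag{3.1}
$$

$$
\phi_\sigma=F(v,p)+\sigma\big(|p|_s^2+\|q\|^2\big)-\tfrac12\big(\|p\|^2+\alpha\|q\|^2\big).
\tag{3.2}
$$

*Consequently,*

$$
\phi_\sigma\ge F(v,p)+\tfrac12\sigma\big(|p|_s^2+\|q\|^2\big)\qquad(\sigma\ge\sigma_0),
\tag{3.3}
$$

$$
\phi_\sigma\le F(v,p)+2\sigma|p|_s^2\qquad(\sigma\ge0,\ s\in\{0,1\}).
\tag{3.4}
$$

*Proof.* The vector $d$ is characterized by $A^Td=c$ and $Wd\in\operatorname{range}(A)$. These are the two equations in (3.1). Given any $(v,p)$, they determine $u=v+p$ and $z=\zeta+q$ uniquely and continuously, which gives the inverse map. They also show that $p=0$, $d=0$, and $c=0$ are equivalent.

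Solving (2.1) gives $\phi_\sigma=f-g^Td+\sigma d^TWd$. As $f$ is quadratic,

$$
f-g^Td=f(x-d)-\tfrac12(\|p\|^2+\alpha\|q\|^2).
$$

This proves (3.2) and (3.3). For $s\le1$, (3.1) gives $|q|_s^2\le\langle Kq,q\rangle\le|p|_s|q|_s$. Hence $\|q\|\le|p|_s$, and (3.4) follows. ∎

By (3.3), $\phi_\sigma$ has compact sublevel sets when $\sigma\ge\sigma_0$.

Lemma 2 exhibits $p$ as a second control, which acts on the coefficients of the nonlinearity. We record some elementary properties of that action. We have $S(-v,-p)=-S(v,p)$ and $S(v,1)=-e^{-v-1}$. If $|p|\le1$, then $|S(v,p)|\le e^{|v|}$. If $|p|\le\frac12$, then $\max\{\frac45,1-p^2\}\le\kappa(p)\le1$, and so

$$
|S(v,p)-\sinh v|\le p^2\cosh v,\qquad
S(v,p)\ge\tfrac25e^{v}-\tfrac12\quad\text{for }v\ge0 .
\tag{3.5}
$$

### 3.2. Local and global thresholds

**Lemma 3.** *For small $h$, we have $C^{-1}\le f_h^*\le C$. At every solution, $|u^*|_1+|z^*|_1\le C$ and $-CW\preceq H_L\preceq CW$.*

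*Proof.* We have $f_h^*\le F(0,0)\le C$, so $\|u^*\|+\|z^*\|\le C$. The multiplier is $y^*=-\alpha h^2z^*$, and the optimality system is

$$
Ku^*+\sinh u^*=z^*+b,\qquad \alpha(K+\cosh u^*)z^*=u_d-u^* .
$$

Write $\sinh u^*=Du^*$ with $D\ge0$. Lemma 1 then bounds $\|u^*\|_\infty$ and $\|z^*\|_\infty$. Testing the two equations with $u^*$ and $z^*$ bounds $|u^*|_1$ and $|z^*|_1$. The bound on

$$
H_L=h^2\operatorname{diag}(I+\alpha z^*\sinh u^*,\ \alpha I)
$$

follows from $W\succeq h^2I$.

If $f_h^*\to0$ along a sequence $h\to0$, then $(u^*,z^*)\to(u_d,0)$ in $L^2$ and $u_d\in H_0^1(\Omega)$. Since $u^*$ is uniformly bounded, we can pass to the limit in the state equation tested with a function in $C_c^\infty(\Omega)$. This contradicts (A2). ∎

The next result, proved in section 4, says that a very small $p$ makes any state approximately compatible with any control.

**Proposition 4.** *Let $s\in\{0,1\}$, $(\bar u,\bar z)\in L^2(\Omega)^2$, and $\epsilon>0$. There is a constant $M$ such that, for all small $h$, some point $x$ satisfies*

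$$
\|v-\bar u\|+\|\zeta-\bar z\|\le\epsilon,\qquad |p|_s^2\le M/\gamma_s,\qquad \|v\|_\infty\ge2\ell .
$$

*For $s=0$, the point also satisfies $\|c(x)\|\le h^{-1-\epsilon}$.*

**Theorem 5 (Threshold penalty values).** *Under (A1)–(A2), for all small $h$,*

$$
\sigma_h^*\le C\qquad(s=0,1,2),
\tag{3.6a}
$$

$$
\sigma_h^{\rm g}\le C\gamma_s\qquad(s=0,1,2),
\tag{3.6b}
$$

$$
\sigma_h^{\rm g}\ge \gamma_s/C\qquad(s=0,1).
\tag{3.6c}
$$

*Proof.* Inequality (3.6a) follows from Lemma 3.

*Proof of (3.6b).* Let $\sigma\ge\max\{\sigma_0,\Lambda\gamma_s\}$, with $\Lambda$ to be chosen, and suppose that $\phi_\sigma(x)<f_h^*$. By (3.3) and Lemmas 1 and 3,

$$
\|v\|+\|\zeta\|\le C,\qquad \|p\|_\infty^2\le C/\Lambda .
$$

Take $\Lambda$ large enough that $\|p\|_\infty\le\frac12$. By (3.1) and (3.5),

$$
Kv+\sinh v=\zeta+b+r,\qquad |r|\le\|p\|_\infty^2\,(1+|\sinh v|).
$$

Summation by parts gives $\langle Kv,\operatorname{sign}v\rangle\ge0$. Testing with $\operatorname{sign}v$ therefore yields

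$$
\|\sinh v\|_{L^1}\le\|\zeta+b\|_{L^1}+\tfrac14\big(4+\|\sinh v\|_{L^1}\big).
$$

Thus $\|\sinh v\|_{L^1}\le C$ and $\|r\|_{L^1}\le C\|p\|_\infty^2$.

Let $\tilde v$ solve $K\tilde v+\sinh\tilde v=\zeta+b$. It exists because this is the optimality condition of a coercive convex function. Then $(K+D)(v-\tilde v)=r$ for some diagonal $D\ge0$, and Lemma 1 gives $\|v-\tilde v\|\le C\|p\|_\infty^2$. Since $(\tilde v,\zeta)$ is feasible,

$$
f_h^*\le f(\tilde v,\zeta)\le F(v,p)+C\|p\|_\infty^2\le F(v,p)+C\gamma_s|p|_s^2 .
$$

The constants do not depend on $\Lambda$. For large $\Lambda$, the right side is at most $\phi_\sigma(x)$ by (3.3), a contradiction.

*Proof of (3.6c).* Apply Proposition 4 to $(u_d,0)$. By Lemma 3, we can fix $\epsilon$ so that $F(v,p)\le\frac12f_h^*$ for all small $h$. Then (3.4) gives

$$
\phi_\sigma(x)\le\tfrac12f_h^*+2M\sigma/\gamma_s ,
\tag{3.7}
$$

which is less than $f_h^*$ whenever $\sigma<f_h^*\gamma_s/(4M)$. ∎

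Well below the global threshold, the failure of exactness is as large as it could be.

**Theorem 6 (Loss of the constraint).** *Assume (A1)–(A2). Let $s\in\{0,1\}$, and let $\sigma_h\ge\sigma_0$ satisfy $\sigma_h/\gamma_s\to0$ as $h\to0$.*

1. *For every $\bar x\in L^2(\Omega)^2$, there are points $x_h\to\bar x$ in $L^2$ with $\phi_{\sigma_h}(x_h)\to J(\bar x)$.*
2. *We have $\min\phi_{\sigma_h}\to0$, and the global minimizers converge in $L^2$ to $(u_d,0)$.*
3. *For every $\epsilon>0$ and all small $h$, no solution of (NP) minimizes $\phi_{\sigma_h}$ on the $L^2$ ball of radius $\epsilon$ around it.*

*Proof.* For fixed $\epsilon$, the points of Proposition 4 satisfy

$$
\|p\|+\|q\|\le2|p|_s\to0,\qquad 0\le\phi_{\sigma_h}-f(v,\zeta)\le2M\sigma_h/\gamma_s\to0 .
$$

Letting $\epsilon$ tend to zero slowly enough proves part 1.

With $\bar x=(u_d,0)$, part 1 and (3.3) give $\min\phi_{\sigma_h}\to0$. At global minimizers, (3.3) then forces $(v,\zeta)\to(u_d,0)$ and $d\to0$. This proves part 2.

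Suppose part 3 fails along a sequence $h\to0$. By Lemma 3, a subsequence of the corresponding solutions converges to some $x^\circ$, with $J(x^\circ)=\lim f_h^*>0$. Choose $\bar x\ne x^\circ$ on the segment from $x^\circ$ to $(u_d,0)$, within distance $\epsilon/2$ of $x^\circ$. Then $J(\bar x)<J(x^\circ)$, and part 1 gives a contradiction. ∎

### 3.3. Adding a quadratic penalty

To promote feasibility, Estrin et al. (2020, §3.3) consider $\phi_{\sigma,\rho}:=\phi_\sigma+\frac12\rho\|c\|^2$. No choice of the two parameters gives both global exactness and mesh-independent conditioning.

**Corollary 7.** *Assume (A1)–(A2), and let $s=0$ and $\epsilon\in(0,1)$. For all small $h$, the following holds. If $\sigma,\rho\ge0$ and a solution $x^*$ is a global minimizer of $\phi_{\sigma,\rho}$, then $\nabla^2\phi_{\sigma,\rho}(x^*)$ is singular or has condition number at least $h^{-2+\epsilon}$.*

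*Proof.* Use the point in (3.7), constructed with a tolerance $\epsilon'\le\epsilon/4$. Global minimality of $x^*$ implies

$$
\tfrac12f_h^*\le2M\sigma h^2+\tfrac12\rho h^{-2-\epsilon/2},
$$

and hence $\sigma+\rho h^{-4}\ge C^{-1}h^{-2+\epsilon/2}$.

Put $H=h^{-2}H_L$ and $\bar P=I-P$. The Hessian formula of Estrin et al. (2020, §3.2) gives

$$
h^{-2}\nabla^2\phi_{\sigma,\rho}(x^*)=\bar PH\bar P-PHP+2\sigma P+\rho AA^T .
$$

This matrix is positive semidefinite, and $H$ is bounded by Lemma 3. A vector in $\operatorname{null}(A^T)$ shows that the smallest eigenvalue is at most $C$. The diagonal entries of $K$ equal $4h^{-2}$, so a leading eigenvector of $AA^T$ shows that the largest is at least $2\sigma+16\rho h^{-4}-C$. The claim follows. ∎

## 4. Constructing the infeasible points

We prove Proposition 4 in two stages. First we use small point sources to make $\bar u$ approximately the state of $\bar z$. We then place a dipole at each source. The dipole is negligible in $L^2$, but it makes $|v|$ so large at its poles that the equation there can be satisfied by adjusting $p$.

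### 4.1. Point sources

Fix a smooth $\chi:\mathbb R^2\to[0,1]$ that equals one for $|\xi|\le\frac12$ and zero for $|\xi|\ge1$. For fixed $t\in(0,1)$, define

$$
\psi_t(\xi):=\frac{\chi(\xi/t)}{2\pi}\log\frac t{|\xi|},\qquad
\psi_t^h(\xi):=\chi(\xi/t)\Big(\Gamma(\xi)+\frac{\log t}{2\pi}\Big).
$$

Then $-\Delta\psi_t$ is the Dirac mass at the origin minus $\beta_t:=t^{-2}\beta(\cdot/t)$, where $\beta$ is smooth, is supported in $\frac12\le|\xi|\le1$, and has integral one. With constants depending on $t$,

$$
\psi_t^h=\psi_t+O(h^2/|\xi|^2)\quad(\xi\ne0),\qquad
K\psi_t^h=\delta_0-\beta_t+O(h)\quad\text{uniformly}.
\tag{4.1}
$$

The first relation follows from (2.3), and the second is exact for $|\xi|\le t/4$ when $h$ is small. For $|\xi|>t/4$, let $e$ be the remainder in (2.3) and put $\chi_t=\chi(\cdot/t)$. There $e=O(h^2)$. Also $Ke=O(h^2)$, because $K\Gamma=0$ and the logarithm is harmonic. Hence

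$$
K(\chi_te)(\xi)=\chi_t(\xi)Ke(\xi)+h^{-2}\sum_{|\eta-\xi|=h}\big(\chi_t(\xi)-\chi_t(\eta)\big)e(\eta)=O(h).
$$

Together with $K\psi_t=-\beta_t+O(h^2)$, this proves (4.1).

**Lemma 8.** *Let $(\bar u,\bar z)\in L^2(\Omega)^2$, $\epsilon>0$, and $0<\nu\le1/100$. There are $t\in(0,1)$, a nonempty finite set of points $\xi_j\in\Omega$ at distance greater than $t$ from $\partial\Omega$, and numbers $\mu_j$ with $|\mu_j|\le\nu$, with the following property. Let $\xi_j^h$ be a node nearest to $\xi_j$. For all small $h$, there are grid functions $v_1,\zeta_1$ such that*

$$
Kv_1+\sinh v_1-b=\zeta_1+\sum_j\mu_j\delta_{\xi_j^h},
\tag{4.2}
$$

$$
\|v_1-\bar u\|+\|\zeta_1-\bar z\|\le\epsilon/2,\qquad
\|v_1\|_\infty\le\nu\ell,\qquad \|e^{|v_1|}\|\le C .
\tag{4.3}
$$

The proof is in Appendix A.2.

### 4.2. Dipoles

*Proof of Proposition 4.* Apply Lemma 8 with $\nu=\min\{\epsilon/5,1/100\}$. Constants may now depend on the objects fixed there. Set

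$$
V:=(2+3\nu)\ell,\qquad
R:=\begin{cases}1,&s=0,\\ \lceil h^{-1/2}\rceil,&s=1,\end{cases}
\qquad \vartheta:=Rh .
$$

With $e_1=(1,0)$, define

$$
\omega(\xi):=\frac{4V}{a(Re_1)}\big[\psi_t^h(\xi)-\psi_t^h(\xi-\vartheta e_1)\big],\qquad
w:=\sum_j\omega(\cdot-\xi_j^h),\qquad v:=v_1+w .
$$

For small $h$, the support of $w$ lies in $\Omega_h$, and

$$
\omega(\xi)=V\,\frac{a(\xi/h-Re_1)-a(\xi/h)}{a(Re_1)}\qquad(|\xi|\le t/4).
\tag{4.4}
$$

In particular, $\omega(0)=V$ and $\omega(\vartheta e_1)=-V$. We call $\xi_j^h$ a positive pole and $\xi_j^h+\vartheta e_1$ a negative pole.

The factor $4V/a(Re_1)$ is $O(\ell)$. By (2.3), (4.1), and $|\nabla\psi_t|\le C/|\xi|$,

$$
\begin{aligned}
&|\omega|\le C\ell^2\ \text{ everywhere}, && |\omega(\xi)|\le C\ell\vartheta/|\xi|\ \text{ for }|\xi|\ge2\vartheta,\\
&|Kw|\le C\ell h^{-2}\ \text{ at the poles}, && |Kw|\le C\ell\vartheta\ \text{ elsewhere}.
\end{aligned}
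\tag{4.5}
$$

Let $\mathcal N$ be the set of nodes within distance $\vartheta\ell^2$ of some $\xi_j^h$. Its cells have total area $O(\vartheta^2\ell^4)$, and $|w|\le C/\ell$ outside $\mathcal N$. Thus $\|w\|\to0$. In the part of $\mathcal N$ around one source, the other dipoles contribute $o(1)$ to $v$.

It remains to choose $p$. By (3.1) and (4.2),

$$
\zeta-\zeta_1=Kw+\sum_j\mu_j\delta_{\xi_j^h}+S(v,p)-\sinh v_1 .
\tag{4.6}
$$

We make this expression tend to zero in $L^2$.

*Outside $\mathcal N$.* Set $p=0$. Then $|S(v,0)-\sinh v_1|\le C\ell^{-1}e^{|v_1|}$, and (4.3) and (4.5) give the required convergence.

*At the poles.* At a positive pole, $v\ge(2+2\nu)\ell-1$. The numbers $S(v,1-h^\nu)$ and $S(v,1+h^\nu)$ therefore have opposite signs and magnitude at least $C^{-1}h^{-2-\nu}$. The other terms of (4.6) are $O(\ell h^{-2})$. By the intermediate value theorem, some $p$ with $|p-1|\le h^\nu$ makes (4.6) vanish. At a negative pole, the same holds with $|p+1|\le h^\nu$.

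On the rest of $\mathcal N$, the terms $Kw$ and $\sinh v_1$ tend to zero in $L^2$, because $|\sinh v_1|\le h^{-\nu}$ and the area is $O(h\ell^4)$. Only $S(v,p)$ needs attention.

*The rest of $\mathcal N$, for $s=0$.* Set $p=0$. The function $a(k-e_1)-a(k)$ is discrete harmonic outside $\{0,e_1\}$ and tends to zero at infinity. By (2.2), its values at the six neighbors of that pair are $\pm(3-8/\pi)$ and $\pm(4/\pi-1)$. The maximum principle gives

$$
|a(k-e_1)-a(k)|\le3-8/\pi<0.46\qquad(k\ne0,e_1).
$$

Since $V\le2.03\,\ell$, (4.3) and (4.4) give $|v|\le0.95\,\ell$ at these nodes. The squared $L^2$ norm of $S(v,0)$ over them is $O(h^2\ell^4h^{-1.9})=o(1)$. As $p$ is bounded and supported on a fixed number of nodes, $|p|_0^2\le Mh^2$.

*The rest of $\mathcal N$, for $s=1$.* Let $r_1=h^{0.55}$. Define $\Theta(\xi)=1$ for $|\xi|\le r_1$, $\Theta(\xi)=0$ for $|\xi|\ge\vartheta/2$, and

$$
\Theta(\xi)=\frac{\log\big(\vartheta/(2|\xi|)\big)}{\log\big(\vartheta/(2r_1)\big)}
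$$

in between. Away from the poles, set

$$
p=\sum_j\big[\Theta(\cdot-\xi_j^h)-\Theta(\cdot-\xi_j^h-\vartheta e_1)\big].
$$

At most one term is nonzero at any node, so $|p|\le1$ there. By (2.2) and (4.4),

$$
\omega(\xi)=(4+6\nu+o(1))\log\frac{|\xi-\vartheta e_1|+h}{|\xi|+h}+O(1)\qquad(|\xi|\le t/4).
$$

Within distance $r_1$ of a positive pole, we have $p=1$ and $v\ge-\nu\ell-C$. Hence $|S(v,p)|=e^{-v-1}\le h^{-1/4}$. Negative poles are symmetric.

At the remaining nodes, the logarithm has magnitude at most $0.05\,\ell+C$. Hence $|v|\le\ell/4$, and again $|S(v,p)|\le h^{-1/4}$. The squared $L^2$ norm of $S(v,p)$ over $\mathcal N$ without the poles is therefore $O(h\ell^4h^{-1/2})=o(1)$.

The quantity $|p|_1^2$ is the sum of squared differences along edges. Each copy of $\Theta$ has squared norm at most

$$
C\sum_{r_1/2\le|\xi|\le\vartheta}\frac{h^2}{\ell^2|\xi|^2}\le\frac C\ell ,
$$

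and the correction at each pole has squared norm at most $4h^{2\nu}$. Thus $|p|_1^2\le M/\ell$.

*Conclusion.* In both cases $\|v-v_1\|+\|\zeta-\zeta_1\|\to0$ and $\|v\|_\infty\ge2\ell$. Lemma 2 supplies the point $x$.

For $s=0$, we have $c=Kp+p\cosh u-q$. Here $p$ is supported on the poles, where $|u|\le(2+4\nu)\ell+C$, and $\|q\|\le\|p\|$. Hence $\|c\|\le Ch^{-1-4\nu}\le h^{-1-\epsilon}$ for small $h$. ∎

## 5. Spurious local minimizers

Above the global threshold, points with spikes are no longer global minimizers. They remain separated from the feasible set by an energy barrier, and this produces local minimizers.

**Theorem 9 (Infeasible local minimizers).** *Assume (A1)–(A2) and let $s=0$. There is $h_0>0$ such that, for every $h\le h_0$ and every $\sigma\ge\sigma_0$, the function $\phi_\sigma$ has an infeasible local minimizer. If $\sigma\ge h^{-7/2}$, it has at least $3^{(m+1)/2}-1$ of them.*

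*Proof.* We work in the coordinates $(v,p)$ and put $\lambda:=h^2\sigma$. By (3.6c), there is $\lambda_0>0$ such that the global minimizers are infeasible when $\lambda<\lambda_0$. They exist by (3.3). Two ranges remain.

*The range $\lambda_0\le\lambda\le h^{-3/2}$.* By Proposition 4 and (3.4), there is a constant $B$ such that the compact set $X=\{\phi_\sigma\le B\lambda\}$ contains a point with $\|v\|_\infty\ge2\ell$. On $X$, (3.3) gives

$$
\sum_\xi p(\xi)^2\le2B,\qquad \|\zeta+b\|_\infty\le h^{-1}\|\zeta\|+C\le Ch^{-7/4}.
\tag{5.1}
$$

Put $T=\frac{15}8\ell$. We claim that no point of $X$ has $\|v\|_\infty=T$. Suppose one does. Since $S$ is odd and we use only (3.1) and (5.1), we may assume that $\max v=T$.

The set $Z=\{\xi:|p(\xi)|>\frac12\}$ has at most $8B$ nodes, and $|S(v,p)|\le Ce^T$. Define $\theta$ by

$$
K\theta=\big(|S(v,p)|+e^T\big)\mathbf 1_Z .
$$

The maximum principle and Lemma 1 give $0\le\theta\le C\ell h^2e^T\le1$. At a node where $v-\theta$ is largest, we thus have $v\ge T-1$ and $K(v-\theta)\ge0$. At that node,

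$$
\zeta+b=Kv+S(v,p)\ge K\theta+S(v,p)\ge C^{-1}e^T=C^{-1}h^{-15/8}.
$$

The last inequality follows from the definition of $\theta$ if the node is in $Z$, and from (3.5) otherwise. This contradicts (5.1) and proves the claim.

The set $X\cap\{\|v\|_\infty>T\}$ is therefore nonempty and compact. A minimizer of $\phi_\sigma$ on it is a local minimizer in $\mathbb R^{2m}$, because nearby points either belong to the set or lie outside $X$. It is infeasible, because at feasible points of $X$ the maximum principle gives $\sinh\|v\|_\infty\le\|\zeta+b\|_\infty\le Ch^{-7/4}$.

*The range $\lambda\ge h^{-3/2}$.* Now put

$$
V:=\log\lambda+6\ell,\qquad T:=2\ell+\tfrac56\log\lambda .
$$

Then $6\ell\le V\le5\log\lambda$, so $V$ is large, uniformly in $\lambda$, when $h$ is small. By (3.2),

$$
\phi_\sigma=F+\lambda'\sum_\xi p^2+\lambda''\sum_\xi q^2,\qquad \lambda',\lambda''\in[\lambda/2,\lambda].
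$$

Consider the $(m+1)/2$ nodes $h(i,j)$ with $i+j$ even. No two are adjacent. Choose a nonempty subset $Z$ of them and signs $\iota:Z\to\{-1,1\}$. There are $3^{(m+1)/2}-1$ choices. For each, define the compact set

$$
U:=\big\{(v,p):\ \phi_\sigma\le\lambda'|Z|+4V^2,\quad \iota p\ge1\text{ and }\iota v\ge T\text{ on }Z\big\}.
$$

We first show that $U$ is nonempty. Set $v=\iota V$ on $Z$. Outside $Z$, set $p=0$ and solve $Kv+\sinh v=b$, which is again a convex minimization. The maximum principle gives $\|v\|_\infty\le V$. Outside $Z$, the equation then gives $|v|\le2\ell+\log V+C\le V-1$. Consequently,

$$
3h^{-2}\le\iota\,(Kv-b)\le9Vh^{-2}\quad\text{on }Z .
$$

We have $-S(V,1)<1$ and $-S(V,1+\tau)\ge\tau e^V$ for $\tau\ge0$. We can therefore choose $p$ on $Z$ so that $\zeta=0$ and

$$
1<\iota p\le1+9Vh^4/\lambda\le2 .
$$

Since $|Z|\le4h^{-2}$, this gives $\lambda'\sum p^2\le\lambda'|Z|+108Vh^2$.

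Test the second equation of (3.1) with $q$ and apply the Cauchy–Schwarz inequality to obtain

$$
\sum_\xi q^2\le\sum_\xi q^2\cosh u\le\sum_{\xi\in Z}\frac{p^2}{\cosh u}\le\frac{32h^4}\lambda .
$$

Finally, $F\le2(V+\|u_d\|_\infty)^2\le3V^2$. Adding these bounds shows that the point lies in $U$.

Next we show that the inequalities $\iota p\ge1$ and $\iota v\ge T$ are strict throughout $U$. At any point of $U$,

$$
F\le4V^2,\qquad
\sum_{\xi\in Z}(p^2-1)+\sum_{\xi\notin Z}p^2\le\frac{8V^2}\lambda\le\frac14 .
\tag{5.2}
$$

Hence $\|v\|_\infty+\|\zeta+b\|_\infty\le CV/h$, and (3.1) gives $|S(v,p)|\le CVh^{-3}$. Outside $Z$ we have $|p|\le\frac12$, so (3.5) and the oddness of $S$ imply

$$
|v|\le3\ell+\log V+C\le T-V/40 .
$$

The last step uses $T-3\ell\ge\frac16\log\lambda\ge V/30$.

Take a node of $Z$ with $\iota=1$; the other sign is symmetric. None of its neighbors is in $Z$, so $Kv\ge V/(10h^2)$ there. Therefore

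$$
\tfrac12(p-1)e^{p+v}+\tfrac12\kappa(-p)e^{-v}
=Kv-\zeta-b\ge\frac V{10h^2}-\frac{CV}h\ge h^{-2}+1 .
$$

The second term on the left is at most one, so $p>1$. By (5.2), $p-1\le4V^2/\lambda$, and it follows that

$$
v\ge2\ell+\log\lambda-2\log V-C>T .
$$

Both inequalities are thus strict. As before, a minimizer of $\phi_\sigma$ on $U$ is a local minimizer in $\mathbb R^{2m}$. It is infeasible because $p\ne0$. Different choices of $(Z,\iota)$ give different minimizers, since $\iota p>1$ on $Z$ and $|p|\le\frac12$ elsewhere. ∎

## 6. Practical considerations

An implementation that uses the Euclidean norm of the nodal values has penalty parameter $h^2\sigma$. In those units, the local threshold is $O(h^2)$, while the global threshold lies between two positive constants. No fixed multiple of $\sigma^*$, even if $\sigma^*$ is known exactly, gives global exactness on fine meshes.

Our bounds are asymptotic. They do not say on which side of the global threshold the experiments of Estrin et al. lie, and they are consistent with the convergence reported there.

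Theorem 5 suggests using $s=2$. Evaluating the penalty function then requires solves with

$$
h^2A^TW^{-1}A=(I+DK^{-1})(I+K^{-1}D)+I,\qquad D=\operatorname{diag}(\cosh u).
$$

A product with this matrix costs two Poisson solves with the fixed matrix $K$. Its eigenvalues lie between $1$ and $1+(1+\frac12\cosh\|u\|_\infty)^2$, so its conditioning is independent of $h$ at bounded states.

The growth of the nonlinearity is essential to the lower bounds. Suppose $\sinh$ is replaced by a smooth increasing function with bounded second derivative. Then the residual in the proof of (3.6b) satisfies $|r|\le Cp^2$ at every node, with no restriction on $\|p\|_\infty$. This gives $\|r\|_{L^1}\le C\|p\|^2$, and the same comparison yields a bounded global threshold already for $s=0$.

## 7. Discussion and concluding remarks

On (NP), the local threshold theorem has no mesh-independent global counterpart in $L^2$, nor in the space $H^1_0$ in which the state is posed. The orders $h^{-2}$ and $\log(1/h)$ measure the loss exactly, and an $H^2$ inner product removes it.

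Several questions remain. Our proofs use the nodewise form of the nonlinearity, so they do not cover other quadrature rules. We have not determined whether infeasible local minimizers persist for all large $\sigma$ when $s=1$ or $2$, or how likely a trust-region method is to reach those of Theorem 9.

It would also be interesting to know whether $h^2\sigma_h^{\rm g}$ converges for $s=0$. Section 4 suggests a limiting control problem in which point sources can be bought at a price proportional to $h^2\sigma$. Describing it should involve the restriction on point masses for exponential absorption found by Vázquez (1983).

## Appendix A. Technical details

### A.1. Proof of Lemma 1

Let $G_\eta=K^{-1}\delta_\eta$ on $\Omega_h$. By (2.3), $\Gamma(\cdot-\eta)+C$ is nonnegative at the boundary nodes. The maximum principle gives

$$
0\le G_\eta(\xi)\le\Gamma(\xi-\eta)+C\le\frac1{2\pi}\log\frac1{|\xi-\eta|+h}+C .
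$$

Thus $\|G_\eta\|\le C$ and $\|G_\eta\|_\infty\le C\ell$.

The maximum principle also gives $0\le(K+D)^{-1}\le K^{-1}$ entrywise. Hence

$$
|w(\xi)|\le h^2\sum_\eta G_\eta(\xi)|r(\eta)|=\langle G_\xi,|r|\rangle ,
$$

from which the three estimates follow.

The bound on $\|p\|_\infty$ is immediate for $s=0$. For $s=1,2$, use $p(\xi)=\langle Kp,G_\xi\rangle$. Its magnitude is at most $|p|_1G_\xi(\xi)^{1/2}$, and also at most $|p|_2\|G_\xi\|$. ∎

### A.2. Proof of Lemma 8

By density, after reducing $\epsilon$, we may assume that $\bar u$ and $\bar z+b$ belong to $C_c^\infty(\Omega)$. Then so does

$$
r:=-\Delta\bar u+\sinh\bar u-b-\bar z .
$$

Choose a closed square $Q\subset\Omega$, centered at the origin, that contains the support of $r$. Let $0<\tau\le t<\operatorname{dist}(Q,\partial\Omega)$. Let the $\xi_j$ be the points of $Q\cap\tau\mathbb Z^2$, and define

$$
\mu_j:=\tau^2r(\xi_j),\qquad
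\theta:=\sum_j\mu_j\psi_t(\cdot-\xi_j),\qquad
v_0:=\bar u+\theta,
$$

$$
\zeta_0:=-\Delta\bar u-\sum_j\mu_j\beta_t(\cdot-\xi_j)+\sinh v_0-b .
$$

Then

$$
\zeta_0-\bar z=\Big(r-\sum_j\mu_j\beta_t(\cdot-\xi_j)\Big)+(\sinh v_0-\sinh\bar u).
\tag{A.1}
$$

Put $m_t:=9t^2(1+\|r\|_\infty)$. Counting lattice points gives, for every $\xi$,

$$
\sum_{j:\,|\xi_j-\xi|<t}|\mu_j|\le m_t,\qquad \sum_j|\mu_j|\le m_t/t^2 .
$$

The function $E(y)=e^{2y}-1$ is convex and increasing, with $E(0)=0$. Jensen's inequality therefore gives

$$
E(|\theta|)\le\sum_j\frac{|\mu_j|}{m_t}E\big(m_t\psi_t(\cdot-\xi_j)\big).
$$

Integrating and rescaling, we obtain

$$
\int_\Omega E(|\theta|)\le\int_{|\xi|<1}\big(|\xi|^{-m_t/\pi}-1\big)\,d\xi ,
$$

which tends to zero as $t\to0$, uniformly in $\tau\le t$. Moreover,

$$
\theta^2\le E(|\theta|),\qquad |\sinh v_0-\sinh\bar u|^2\le e^{2\|\bar u\|_\infty}E(|\theta|).
$$

We can thus fix $t$ so that $\|\theta\|$, $\|\sinh v_0-\sinh\bar u\|$, and $\|r-\beta_t*r\|$ are each at most $\epsilon/16$. The sum in (A.1) is a Riemann sum for $\beta_t*r$. Fix $\tau$ so small that it is within $\epsilon/16$ of $\beta_t*r$ in $L^2$ and that all $|\mu_j|\le\nu$. Then

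$$
\|v_0-\bar u\|+\|\zeta_0-\bar z\|\le\epsilon/4 .
$$

Now set $v_1:=\bar u+\sum_j\mu_j\psi_t^h(\cdot-\xi_j^h)$ on $\Omega_h$, and define $\zeta_1$ by (4.2). The points $\xi_j$ are fixed and distinct, so (2.3) gives

$$
e^{|v_1(\xi)|}\le C\big(\min_j|\xi-\xi_j^h|+h\big)^{-\nu/(2\pi)} .
$$

Hence $\|v_1\|_\infty\le\nu\ell$ for small $h$, and $e^{|v_1|}$ is bounded in $L^4$.

By (4.1), $v_1\to v_0$ uniformly away from the points $\xi_j$. Together with the $L^4$ bound, this gives $v_1\to v_0$ and $\sinh v_1\to\sinh v_0$ in $L^2$. The second relation in (4.1) then gives $\zeta_1\to\zeta_0$ in $L^2$, and (4.3) follows. ∎
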